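# Worst-case number of samples for error-free lattice piecewise affine approximation of explicit linear MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many sample points are needed, in the worst case and with the best placement, for the disjunctive and conjunctive lattice approximations of Xu, Lou, De Schutter and Xiong to be error-free. Consider a scalar piecewise affine control law on a hyperbox of fixed dimension $n$, with $M$ distinct affine functions and $q$ convex regions having $F$ facets in total. It is shown that $O(M^n\sqrt F+M^{n-1}F)$ samples suffice. The worst case is $\Theta(F^{n+1/2})$ in terms of $F$, and $q^{n+1/2+o(1)}$ in terms of $q$. The lower bound is attained by linear model predictive control problems with input bounds only, having either $n$ states and many inputs, or one input and a law that depends on $n$ of the states. If all the affine functions have been sampled, the lower bound persists when the two approximations only have to agree on a fixed fraction of the domain. When the dimension grows, a law with $12n-5$ critical regions in the hyperbox can require $2^n$ samples.

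## 1 Introduction

In linear model predictive control (MPC), the optimal input is a continuous piecewise affine (PWA) function of the state [1]. Explicit MPC computes this function offline. Its size is usually measured by the number $q$ of critical regions, or by the number $F$ of inequalities that describe them. Lattice (max-min) expressions avoid storing the regions. If the regions are known, an exact expression with at most $q$ terms is available [2,3,5], and it can be made irredundant [4].

Xu, Lou, De Schutter and Xiong [6] proposed to avoid computing the regions altogether; an application is given in [7]. They record the local affine law at a number of sample points, and each sample contributes one term to a disjunctive approximation and one to a conjunctive approximation. If all $M$ distinct affine functions have been sampled, the two approximations enclose the optimal law. Their equality, which is tested statistically, then certifies that both are error-free. The cost is polynomial in the number of samples, but this number is not bounded in [6].

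One sample in each unique order (UO) region is enough, which gives $O(M^{2n})$ samples in dimension $n$. The best bound we know to follow from earlier work is $O(M^{n+1})$, and hence $O(q^{n+1})$. It is obtained by sampling each of the convex pieces counted by Zanotti [8, Theorem 2.2]. Using the monotone paths of [9], Zanotti also constructs functions with $M^{n+1-o(1)}$ pieces, and a related antichain problem is studied in [10]. These examples owe their complexity to having many regions. They do not show whether sampling can cost more than listing the regions.

We show that it can, and find the exponent.

- In fixed dimension, $O(F^{n+1/2})$ suitably placed samples always suffice, and so do $O(q^{n+1/2+\varepsilon})$ for every $\varepsilon>0$ (Theorem 9).
- There are input-constrained MPC laws with $F=2nq$ that need $\Omega(q^{n+1/2})$ samples, however these are placed (Theorem 12).
- For growing $n$, the number of samples can be exponential in the number of critical regions (Example 14).

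The quantity being bounded is closely related to the teaching dimension of [11]. Two classical devices are borrowed: charging pairs of objects to vertices of an arrangement, as in bounds for $k$-sets [12], and using bundles of parallel lines, as in constructions of monotone paths [9,13]. The main new step is Lemma 7, which in every dimension charges two required samples in a region to a vertex lying over that same region.

Section 2 fixes the notation. Section 3 identifies the places that have to be sampled. The upper and lower bounds are proved in Sections 4 and 5, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Explicit linear MPC problem

For the plant $x_{k+1}=Ax_k+B\mathbf u_k$, linear MPC minimizes

$$x_{N_p}^TQ_Nx_{N_p}+\sum_{k=0}^{N_p-1}\left(x_k^TQ_xx_k+\mathbf u_k^TQ_u\mathbf u_k\right)\tag{1}$$

under polyhedral constraints, where $Q_u\succ0$ and $Q_x,Q_N\succeq0$. Let $f$ be one component of the first optimal input, restricted to a full-dimensional hyperbox $\Omega\subset\mathbb R^n$ of feasible states.

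By [1], $f$ is continuous, and $\Omega$ is a union of full-dimensional convex polytopes $\Omega_1,\dots,\Omega_q$ with disjoint interiors, on each of which $f$ equals an affine function $\ell_s$. Regions are always counted inside $\Omega$. We write $F$ for the sum of their numbers of facets, and $u_1,\dots,u_M$ for the distinct functions among the $\ell_s$. Thus $M\le q\le F$. Our upper bounds hold for every continuous PWA function and every such partition.

### 2.2 Lattice PWA approximations

As in [6], samples lie inside UO regions. Precisely, a sample is a point of $\Omega$ at which $u_1,\dots,u_M$ take pairwise distinct values. It reveals the one function that equals $f$ there.

**Assumption 1.** Each of $u_1,\dots,u_M$ is revealed by some sample.

The approximations use only revealed functions, so neither can equal $f$ unless Assumption 1 holds. Under this assumption, the samples $x_1,\dots,x_{N_s}$ give

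$$\hat f_{\rm d}=\max_i\min_{j\in J_{\ge,i}}u_j,\qquad \hat f_{\rm c}=\min_i\max_{j\in J_{\le,i}}u_j,\tag{2}$$

where $J_{\ge,i}=\{j: u_j(x_i)\ge f(x_i)\}$ and $J_{\le,i}=\{j: u_j(x_i)\le f(x_i)\}$. Replacing $f$ by $-f$ exchanges the roles of the two approximations.

We denote by $N^*(f)$ the smallest number of samples for which $\hat f_{\rm d}=\hat f_{\rm c}=f$ on $\Omega$. Re-sampled points are included in this count.

**Lemma 2** [14]. Let $g$ be continuous on $\Omega$, with $g(x)\in\{u_1(x),\dots,u_M(x)\}$ for all $x$. For any $x,x'\in\Omega$ there is an index $j$ with $u_j(x')\ge g(x')$ and $u_j(x)\le g(x)$.

Taking $g=f$ and $x'=x_i$ recovers the enclosure proved in [6] under Assumption 1:

$$\hat f_{\rm d}\le f\le\hat f_{\rm c}\quad\text{on }\Omega.\tag{3}$$

## 3 Where samples are needed

**Definition 3.** Let $P\subseteq\Omega$ be a full-dimensional convex polytope and let $\ell$ be affine. A set $J\subseteq\{1,\dots,M\}$ is *feasible* for $(P,\ell)$ if

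$$\sigma_J=\{x\in P: u_j(x)<\ell(x)\ \ \forall j\in J\}$$

is nonempty. If $J$ is inclusion-maximal among feasible sets, $\sigma_J$ is called a *pit* of $(P,\ell)$. The total number of pits of the pairs $(\Omega_s,\ell_s)$ is denoted by $\pi(f)$.

At every point of a pit $\sigma_J$, maximality gives $\{j:u_j(x)<\ell(x)\}=J$. Hence the pits of a pair are disjoint. Every pair has at least one pit. Every pit has nonempty interior, so it contains admissible sample points.

**Lemma 4.** $N^*(f)\le\pi(f)+\pi(-f)$.

**Proof.** Place one sample in each pit of $f$ and one in each pit of $-f$. Every region receives a sample, so Assumption 1 holds.

Let $x\in\Omega_s$. The set $\{j:u_j(x)<f(x)\}$ is feasible for $(\Omega_s,\ell_s)$, so it lies in a maximal feasible set $J$. For the sample $x_i\in\sigma_J$, the set $J_{\ge,i}$ is the complement of $J$. The $i$-th term of $\hat f_{\rm d}$ is therefore at least $f(x)$ at $x$. With (3), this gives $\hat f_{\rm d}=f$. The same argument for $-f$ gives $\hat f_{\rm c}=f$. ∎

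Conversely, a set that is cut out by such inequalities and stays within one affine piece cannot be skipped.

**Lemma 5.** Let Assumption 1 hold, let $J\neq\emptyset$, and let $\ell$ be one of $u_1,\dots,u_M$. Suppose that $f=\ell$ on

$$\sigma=\{x\in\Omega: u_j(x)<\ell(x)\ \ \forall j\in J\}.$$

Then the disjunctive term of every sample outside $\sigma$ is at most $\max_{j\in J}u_j$ on $\sigma$. In particular, if $\sigma$ contains no sample, then $\hat f_{\rm d}<f$ throughout $\sigma$.

**Proof.** The function

$$g=f-\max\Big\{0,\ \ell-\max_{j\in J}u_j\Big\}$$

is continuous. It equals $\max_{j\in J}u_j$ on $\sigma$ and $f$ elsewhere, so Lemma 2 applies to it. If $x_i\notin\sigma$, then $g(x_i)=f(x_i)$. Hence for every $x$ some $j\in J_{\ge,i}$ satisfies $u_j(x)\le g(x)$. ∎

**Remark 6.** If $\sigma$ is nonempty and contains no sample, then $g$ differs from $f$ but coincides with it near every sample. The sampled data and the complete list of affine functions then fail to determine $f$ among continuous functions built from that list. The obstruction therefore lies in the data, and is not an artifact of formula (2).

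## 4 Upper bound on the number of samples

### 4.1 Counting pits

The idea is easiest to see for $n=1$. A pit in the interior of an interval $\Omega_s$ begins where a line passes below $\ell_s$ and ends where another line rises above it. Given two such pits, the line beginning the first and the line ending the second intersect over $\Omega_s$. There are at most $\binom M2$ intersections over all intervals together, so the Cauchy–Schwarz inequality gives $O(q+M\sqrt q)$ pits.

In higher dimensions, the functions bounding two pits need not meet over their region. They have to be chosen so that they do.

Put

$$\Phi(m)=\sum_{i=0}^{n-1}\binom mi\le(1+m)^{n-1}.$$

This is the maximum number of open cells formed by $m$ hyperplanes in $\mathbb R^{n-1}$. We say that $u_j$ *crosses* $(P,\ell)$ if $u_j-\ell$ takes both signs on $P$.

**Lemma 7.** Let $u_1,\dots,u_M$ be arbitrary affine functions. Consider finitely many pairs $(P_i,\ell_i)$ as in Definition 3, where the $P_i$ have disjoint interiors. Suppose that $P_i$ has $F_i$ facets and that $m_i$ of the functions cross $(P_i,\ell_i)$. With $K=\sum_iF_i\Phi(m_i)$, the total number of pits is at most

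$$2K+M\sqrt{K\,\Phi(M)}.$$

**Proof.** The index $i$ is dropped when a single pair is considered.

*Step 1: pits that reach the boundary.* Let $C$ be the set of indices of the functions crossing $(P,\ell)$. For $j\notin C$, the inequality $u_j<\ell$ holds either throughout $\operatorname{int}P$ or nowhere on $P$. So the pits correspond bijectively to the maximal feasible subsets $J$ of $C$. For such a set, let

$$\tau_J=\{x\in\mathbb R^n:u_j(x)<\ell(x)\ \ \forall j\in J\}.$$

If $\tau_J$ contains a point $p\in\partial P$, then $J=\{j\in C:u_j(p)<\ell(p)\}$. On one facet there are at most $\Phi(|C|)$ index sets of this form. Indeed, choose a point for each set and raise all the $u_j$ slightly; the chosen points then lie in distinct open cells.

Thus at most $K$ pits are of this kind. For the others, convexity gives $\tau_J\subset\operatorname{int}P$. Call them *inner* pits, and let $S$ be their total number.

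*Step 2: general position.* Keep all $P_i$ and $\ell_i$ fixed. Choose affine functions $\tilde u_j$ with $0<\tilde u_j-u_j<\delta$ on $\Omega$, such that the following conditions hold.

- (G1) Any $n+1$ of the $\tilde u_j$ have affinely independent gradients.
- (G2) For each $i$, no $n+1$ of the functions $\tilde u_j-\ell_i$ have a common zero.
- (G3) The set on which any $n$ of the $\tilde u_j$ are equal is a line that misses all faces of the $P_i$ of dimension at most $n-2$.

Each condition holds for almost all choices of coefficients. Write $g_j=\tilde u_j-\ell$, and associate with each inner pit the set

$$Z=\{x\in\mathbb R^n:g_j(x)\le0\ \ \forall j\in J\}.$$

For small $\delta$, $Z$ contains a ball inside $\tau_J$. Also $Z\cap P\subseteq\tau_J\subset\operatorname{int}P$, and so $Z\subseteq\tau_J$ by convexity. The sets $Z$ are therefore disjoint full-dimensional polytopes.

By (G2), exactly $n$ of the inequalities are tight at a vertex $v$ of $Z$. Let $I(v)$ be the set of their indices. Their gradients are linearly independent, and adjacent vertices share $n-1$ indices.

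*Step 3: choice of an edge.* For a vertex $v$ of $Z$, define $d_v$ by $\nabla g_j^Td_v=-1$ for $j\in I(v)$. The ray $v+td_v$, $t\ge0$, leaves $P$ at a point $p_v=v+t_vd_v$ with $t_v>0$. By (G3), $p_v$ lies in the relative interior of a facet $G(v)$ of $P$.

The facet $G(v)$ cannot be the same for all vertices of $Z$. Otherwise its outer normal $\nu$ would satisfy $\nu^Td_v>0$ for every $v$. But at a vertex maximizing $\nu^Tx$ over $Z$, linear programming optimality gives

$$\nu=\sum_{j\in I(v)}\mu_j\nabla g_j,\quad\mu_j\ge0,\qquad\text{so that}\qquad\nu^Td_v=-\sum_j\mu_j\le0 .$$

The graph of $Z$ is connected, so some edge has endpoints with different facets $G(\cdot)$. Fix one such edge for each inner pit, and let $\lambda\subseteq C$ be the set of $n-1$ indices shared by its endpoints.

*Step 4: labels.* Take $\bar t$ larger than every $t_v$. For each pair $(P,\lambda)$ that occurs, consider the convex polygon

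$$D=\{(x,t):x\in P,\ 0\le t\le\bar t,\ g_j(x)=-t\ \ \forall j\in\lambda\}.$$

Its side $E=D\cap\{t=0\}$ contains all chosen edges belonging to $(P,\lambda)$. The rest of its relative boundary is an arc $\Gamma$. Orient $E$ and $\Gamma$ from the same endpoint of $E$. Each endpoint $v$ of one of these edges gives a chord $c_v$ of $D$, from $(v,0)\in E$ to $(p_v,t_v)$.

For a facet $G$ of $P$, consider the points of $D$ with $t>0$ and $x$ in the relative interior of $G$. They form a convex set. They lie on $\Gamma$, because the inequality defining $G$ is tight at them and strict at $(v,0)$. These sets are therefore disjoint subarcs of $\Gamma$, possibly empty or single points. Consequently $\Gamma$ orders the facets whose subarcs are nonempty.

Label each inner pit by $(P,\lambda,G)$, where $G$ is the earlier of the two facets belonging to its chosen edge. The number of labels is at most $\sum_iF_i\binom{m_i}{n-1}\le K$.

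*Step 5: two pits with the same label.* Let two inner pits have the label $(P,\lambda,G)$. Their chosen edges are disjoint segments of $E$. On the edge that comes first, take the endpoint $v$ whose facet is later than $G$. On the other edge, take the endpoint $v'$ whose facet is $G$.

Then $c_v$ starts before $c_{v'}$ on $E$ and ends after it on $\Gamma$. The four endpoints alternate around $D$, so the chords meet at a point $(x^*,t^*)$. Only the last point of each chord lies over $\partial P$, and these two points differ. Hence $x^*\in\operatorname{int}P$.

Write $I(v)=\lambda\cup\{a\}$ and $I(v')=\lambda\cup\{b\}$. Since $v\ne v'$, we have $a\ne b$. The $n+1$ functions $\tilde u_j$, $j\in\lambda\cup\{a,b\}$, all take the value $\ell(x^*)-t^*$ at $x^*$.

By (G1), the data $(\lambda,\{a,b\})$ determine $x^*$. They then determine $(P,\ell)$, since the polytopes have disjoint interiors. This in turn determines $\{v,v'\}$, and so the two pits. The number of pairs of inner pits with equal labels is thus at most

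$$\binom M{n-1}\binom M2\le\tfrac12\Phi(M)M^2.$$

*Step 6: summation.* If $S_1,S_2,\dots$ are the numbers of inner pits carrying the various labels, then

$$\frac{S^2}K\le\sum_cS_c^2\le S+\Phi(M)M^2.$$

Hence $S\le K+M\sqrt{K\Phi(M)}$. Adding the pits of Step 1 completes the proof. ∎

### 4.2 Bounds in terms of facets and regions

To treat regions with many facets, we use two published results; see also [17].

**Lemma 8.** Fix $n\ge2$.

(a) [15] For any $m$ hyperplanes in $\mathbb R^n$ and any $\rho\ge2$, one can select $O(\rho\log\rho)$ of them so that every open simplex missing the selected hyperplanes meets at most $m/\rho$ of the $m$ hyperplanes.

(b) [16] In an arrangement of $r\ge2$ hyperplanes in $\mathbb R^n$, the cells meeting the boundary of a given convex set have $O(r^{n-1}\log r)$ faces in total. The constant depends only on $n$.

**Theorem 9.** Every continuous PWA function $f$ on a hyperbox in $\mathbb R^n$ satisfies

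$$N^*(f)\le2\,\Phi(M)\big(2F+M\sqrt F\big).\tag{4}$$

Moreover, for every $\varepsilon>0$, with a constant depending only on $n$ and $\varepsilon$,

$$N^*(f)=O\big(M^{n-1+\varepsilon}q+M^{n+\varepsilon}\sqrt q\big).\tag{5}$$

**Proof.** Apply Lemma 7 to the regions of $f$ and of $-f$, with $K\le F\Phi(M)$. Lemma 4 then gives (4). For $n=1$ we have $F=2q$, so it remains to prove (5) for $n\ge2$. It suffices to bound $\pi(f)$.

Keep the $\ell_s$ fixed, and raise the $u_j$ on $\Omega$ by small generic affine functions. Maximal feasible sets stay feasible, and the union of two of them stays infeasible. So the number of pits does not decrease, and we may assume that for each $s$ the hyperplanes $\{u_j=\ell_s\}$ are in general position.

Fix $s$, and let $\Delta$ be a simplex whose interior meets $m$ of these hyperplanes. Select hyperplanes by Lemma 8(a), and clip their arrangement to a generic simplex containing $\Delta$. Each cell is a simple polytope, so it can be triangulated with a number of simplices proportional to its number of vertices. Intersect these simplices with $\Delta$, and divide each full-dimensional intersection into $O(1)$ simplices.

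This subdivides $\Delta$ into at most $c=c(n,\rho)$ simplices, each crossed by at most $m/\rho$ hyperplanes. By Lemma 8(b), only $O(\rho^{n-1}\log^n\rho)$ of them have an interior meeting $\partial\Omega_s$. Fix $\rho$ so large that this number is at most $\rho^{n-1+\varepsilon}$.

Subdivide a simplex containing $\Omega_s$ in this way. Continue with every simplex whose interior meets $\partial\Omega_s$, down to the first level $h$ with $\rho^h>M$. Level $j$ has at most $c\rho^{j(n-1+\varepsilon)}$ simplices, each crossed by at most $M\rho^{-j}$ hyperplanes. The region $\Omega_s$ is thereby partitioned into pieces of two kinds:

1. undivided simplices contained in $\Omega_s$;
2. intersections of $\Omega_s$ with the level-$h$ simplices whose interiors meet $\partial\Omega_s$.

A maximal feasible set of $\Omega_s$ is feasible on some piece, and is maximal there. It is therefore enough to count the pits of the pieces.

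No function crosses a piece of the second kind, so each such piece has one pit. Over all regions these contribute $O(qM^{n-1+\varepsilon})$.

Apply Lemma 7 to the pieces of the first kind from all regions at once. Since $\rho^j\le\rho M$ for $j\le h$,

$$K\le q\sum_{j=1}^hc(n+1)\rho^{j(n-1+\varepsilon)}(1+M\rho^{-j})^{n-1}=O(qM^{n-1+\varepsilon}).$$

Substituting this into Lemma 7 gives (5). ∎

## 5 Lower bound for input-constrained MPC

### 5.1 A class of MPC laws

General PWA functions can be realized by inverse parametric optimization [18]. Here a direct construction is used, because the critical regions have to be counted. Let $\operatorname{sat}$ denote saturation to $[-1,1]$, and consider

$$f(x)=\sum_{r=1}^Rc_r\big(a_r^Tx-\operatorname{sat}(a_r^Tx)\big).\tag{6}$$

**Lemma 10.** Suppose that (6) satisfies $|f|<1$ on $\Omega$. Then $f$ is the first component of the optimal input of a problem (1) whose only constraints are $\|\mathbf u_k\|_\infty\le1$. Its critical regions in $\Omega$ are the cells cut out by the hyperplanes $a_r^Tx=\pm1$. The problem can be chosen in either of two forms:

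(a) with horizon one, $R+1$ inputs, and $n$ states forming a fixed multiple of $x$;

(b) with horizon $R+1$, one input, and $n+R+1$ states, of which the last $n$ form $x$.

**Proof.** For $U=(U_0,\dots,U_R)\in[-1,1]^{R+1}$, minimize

$$\Big(U_0+\sum_{r=1}^Rc_r(U_r-a_r^Tx)\Big)^2+\sum_{r=1}^R(U_r-a_r^Tx)^2.\tag{7}$$

The choice $U_r=\operatorname{sat}(a_r^Tx)$ minimizes the last sum, and $U_0=f(x)$ then makes the first square vanish. This is the optimizer, and it has the stated critical regions. The cost (7) equals $(U-Lx)^TH(U-Lx)$, where $H\succ0$ and $L$ has rows $0,a_1^T,\dots,a_R^T$.

For (a), use the state $\kappa x$ and take

$$A=\tfrac12I,\quad B=-\tfrac2\kappa L^TH,\quad Q_x=Q_N=I,\quad Q_u=H-B^TB.$$

For large $\kappa$ we have $Q_u\succ0$, and (1) differs from (7) by a term independent of $U$.

For (b), use the shift register $z^+=(z_2,\dots,z_{n+R+1},\mathbf u)$. Its state after $R+1$ steps is $(x,U)$. Take $Q_x=0$, $Q_u=\mu$ with $0<\mu<\lambda_{\min}(H)$, and the terminal cost

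$$(U-Lx)^TH(U-Lx)-\mu\|U\|^2+\kappa\|x\|^2.$$

This form is positive definite for large $\kappa$. Again (1) and (7) differ by a term independent of $U$. ∎

Rescaling the state, or adding coordinates on which the law does not depend, changes neither $q$ nor $N^*$. We can therefore work with $x$. Write $x=(y,w)$ with $y\in\mathbb R$ and $w\in\mathbb R^{n-1}$.

**Lemma 11.** Let $\Omega=[-Y,Y]\times W$, where $W$ is a box symmetric about the origin. Let $T_0,\dots,T_p$ be disjoint closed intervals in $[0,Y]$, listed from left to right, with $0\in T_0$. Let $\phi_0=0,\phi_1,\dots,\phi_p$ be affine. Then some function (6) with $R=3p$ equals $\phi_i$ on $T_i\times W$ for every $i$. Its hyperplanes $a_r^Tx=\pm1$ cut $\Omega$ into $6p+1$ regions with $2n$ facets each.

**Proof.** In the open gap between $T_{i-1}$ and $T_i$, choose points $b-\theta<b<b+\theta$. Between $\phi_{i-1}$ and $\phi_i$, insert the functions $\Theta(y-b+\theta)$ and $\Theta(b+\theta-y)$. This produces a list of $3p+1$ affine functions.

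As $\Theta\to\infty$, the $r$-th consecutive difference in this list, divided by $\Theta$, tends to a nonzero multiple of $y-y_r$. Here $0<y_1<\dots<y_{3p}$ are the chosen points. For large $\Theta$, the difference can thus be written as $c_r(a_r^Tx-1)$, with $a_r$ close to $(1/y_r,0,\dots,0)$.

Over $W$, the hyperplanes $a_r^Tx=1$ are then disjoint, correctly ordered, and contained in their gaps. Also $a_r^Tx>-1$ on the half $y\ge0$ of $\Omega$. On this half, (6) equals $\sum_rc_r\max\{0,a_r^Tx-1\}$, which telescopes through the list. The other half is its mirror image, since (6) is odd. Each region lies between two disjoint graphs over $W$, and so has $2n$ facets. ∎

### 5.2 The matching lower bound

**Theorem 12.** Let $n,m,k$ be positive integers and let $0<\eta<1/6$. Put

$$\Omega=[-m^3,m^3]\times[-k,k]^{n-1},\qquad V=2m^3(2k)^{n-1}.$$

There is an MPC law $f$ as in Lemma 10, with $q=18m^2+24k(n-1)+1$ critical regions in $\Omega$ and $F=2nq$, such that:

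(a) $N^*(f)\ge V$;

(b) for any $N_s$ samples satisfying Assumption 1, and $x$ uniformly distributed on $\Omega$,

$$\mathbb P\big[\hat f_{\rm d}(x)=\hat f_{\rm c}(x)\big]\le6n\eta+N_s/V.$$

**Proof.** We arrange that each of the $V$ integer unit cubes of $\Omega$ needs its own sample. For $i,j\in\{0,\dots,m-1\}$, set

$$y_{ij}=m^2i+mj,\qquad h_{ij}=m^2i-mj.$$

The numbers $y_{ij}$ run through $0,m,\dots,m^3-m$. Prescribe the constant function $h_{ij}$ on the interval $[y_{ij}+\eta,\ y_{ij}+m-\eta]$.

With $\Lambda=m^3/\eta$, define also

$$\alpha_{ir}=2m^2i+r+\eta-y,\qquad\beta_{jr}=y-2mj-r-1+\eta,$$

$$\gamma^-_{le}=\Lambda(e+2\eta-w_l),\qquad\gamma^+_{le}=\Lambda(w_l-e-1+2\eta),$$

for integers $0\le r<m$, $1\le l<n$ and $-k\le e<k$. Prescribe these $2m^2+4k(n-1)$ functions on disjoint intervals of positive length in $(\eta/2,\eta)$. Prescribe the zero function on $[0,\eta/2]$.

Lemma 11, with $p=3m^2+4k(n-1)$, gives a function $f$ with the stated $q$ and $F$. All the prescribed functions are among its affine functions. A small positive multiple of $f$ is an MPC law by Lemma 10. Such scaling does not affect (a) or (b), so we argue with $f$ itself.

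Every unit cube in the half $y\ge0$ has the form

$$[y_{ij}+r,\ y_{ij}+r+1]\times\prod_l[e_l,e_l+1].$$

Let $\sigma$ be the set on which $\alpha_{ir}$, $\beta_{jr}$ and all $\gamma^\pm_{le_l}$ are smaller than $h_{ij}$. These inequalities read

$$y_{ij}+r+\eta<y<y_{ij}+r+1-\eta,$$

$$e_l+2\eta-h_{ij}/\Lambda<w_l<e_l+1-2\eta+h_{ij}/\Lambda.$$

Since $|h_{ij}|/\Lambda\le\eta$, the set $\sigma$ is an open box inside the cube, of volume at least $(1-6\eta)^n\ge1-6n\eta$. On it, $f=h_{ij}$. By Lemma 5, either $\sigma$ contains a sample or $\hat f_{\rm d}<f$ throughout $\sigma$.

Since $f$ is odd, Lemma 5 also applies to $-f$ on $-\sigma$. So either $-\sigma$ contains a sample or $\hat f_{\rm c}>f$ throughout $-\sigma$. This gives $V$ disjoint nonempty boxes that must all be sampled, and proves (a).

By (3), the two approximations differ throughout each unsampled box. They therefore agree on a volume of at most $6n\eta$ in each cube whose box is unsampled. There are at most $N_s$ other cubes, and $\Omega$ has volume $V$. This proves (b). ∎

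**Corollary 13.** Fix $n$. The largest value of $N^*$ among laws with at most $F$ facets is $\Theta(F^{n+1/2})$. Among laws with at most $q$ regions it is $q^{n+1/2+o(1)}$. Both statements hold for general continuous PWA functions on a hyperbox. They also hold for a component of an input-constrained MPC law with $n$ states and any number of inputs.

**Proof.** The upper bounds follow from Theorem 9 and $M\le q\le F$. For the lower bounds, take $k=m^2$ in Theorem 12. Then

$$q=(24n-6)m^2+1,\qquad F=2nq,\qquad V=2^nm^{2n+1}.$$

It remains to choose the largest $m$ that the given bound on $q$ or $F$ allows. ∎

Part (b) of Theorem 12 shows that statistical validation does not lower the exponent. Under Assumption 1, agreement on a fixed fraction $\zeta>0$ of the domain requires at least $\zeta V/2$ samples when $\eta=\zeta/(12n)$.

### 5.3 Growing state dimension

The next example shows that the number of samples can be exponential even if a large error is tolerated.

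**Example 14.** Let $n\ge2$ and $\Omega=[-16n,16n]\times[-1,1]^{n-1}$. Let $\phi_0,\dots,\phi_{2n-1}$ be the list

$$0,\ w_1,\ -w_1,\ \dots,\ w_{n-1},\ -w_{n-1},\ 0.$$

Between $\phi_{i-1}$ and $\phi_i$, insert $y-8i+2$ and $8i+2-y$. Consecutive functions agree on the hyperplanes

$$y=8i-2+\phi_{i-1},\qquad y=8i,\qquad y=8i+2-\phi_i.$$

These are disjoint and correctly ordered in $\Omega$. When they are written as $a_r^Tx=1$, we have $a_r^Tx\ge-1/6$ on the half $y\ge0$. As in Lemma 11, the list defines a function $f$ of the form (6), with $R=6n-3$ and $|f|\le2$.

By Lemma 10, $f/3$ is an MPC law with $12n-5$ critical regions in $\Omega$. In the single-input form, the horizon is $6n-2$ and the plant has $7n-2$ states.

For each $s\in\{-1,1\}^{n-1}$, the law vanishes on

$$\sigma_s=\{x\in\Omega:\ 16n-6-y<0,\ \ -s_lw_l<0\ \ \forall l\}.$$

The left-hand sides of these inequalities are affine functions of $f$. Their maximum at the vertex $(16n,s)\in\sigma_s$ is $-1$.

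Suppose that Assumption 1 holds. If $\sigma_s$ contains no sample, Lemma 5 shows that the disjunctive approximation of $f/3$ is at most $-1/3$ at this vertex, where the optimal input is $0$. The sets $-\sigma_s$ play the same role for the conjunctive approximation.

These $2^n$ sets are disjoint. Hence $N^*\ge2^n$, and with fewer than $2^n$ samples satisfying Assumption 1, one of the approximations is wrong by at least a third of the input bound. For $n=30$, a law with 355 critical regions needs more than $10^9$ samples.

**Remark 15.** Lemma 5 bounds each term separately. Deleting redundant terms, as the simplification rule of [6] does, therefore leaves at least $V/2$ terms in each error-free approximation in Theorem 12, and at least $2^{n-1}$ in Example 14. The expression built from the regions [2,3,5] has at most $q$ terms. Our lower bounds do not apply to methods that use the regions, such as the removal of literals in [4].

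## 6 Conclusions and future work

In fixed dimension $n$, the worst-case number of samples for error-free lattice approximation grows with exponent $n+1/2$ in the size of the explicit MPC solution. No sampling or re-sampling rule for the approximations (2) can reduce this exponent. When the dimension grows, sampling can be exponentially more expensive than listing the critical regions. Information about the regions, whose use is suggested as future work in [6], can therefore give an exponential saving.

Three questions remain. The upper bound concerns optimally placed samples and gives no guarantee for a uniform grid. The lower bound has $M$ proportional to $q$, and we have not shown that (4) is sharp when $M$ is much smaller than $q$. Finally, the cost matrices in Section 5 are specially constructed, and better bounds may hold for a fixed plant with fixed weights.
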